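# When Selection Becomes Peeking: The Exact Worst Case of Update Audits on a Reused Panel

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Li showed that the winner's curse protects an update audit. If the incumbent has the top accuracy on a validation panel, the exact McNemar test of its update may reuse that panel. Incumbents are also chosen in other ways that reward correct answers, such as keeping the first checkpoint to reach a target. We ask how much damage such a rule can do, and we find that it is exactly the damage of optional stopping. For every monotone gate, panel size and margin, the worst-case false-upgrade probability equals the probability that an explicit random walk ever enters the gate. The worst-case error of the McNemar gate therefore tends to one, while sequential sign-test boundaries keep their level for any number of arbitrarily dependent candidates. The upper bound comes from a general form of the winner's curse. Under any monotone selection criterion, the winner's vector of item-level quantiles dominates an iid uniform sample in the multivariate stochastic order. The same holds for a random member of a top-$r$ shortlist. The proof is a dimension count for polynomials. Consequences include finite-sample non-inferiority audits and correction-free tests of the regression rate.

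## 1 Introduction

A team selects an incumbent from $K$ candidate models, trains an update, and must decide whether to deploy it. Auditing on the selection panel is cheap because the incumbent's scores are already cached. Chen and Li [8] proved that it is also safe. When the incumbent maximizes binary accuracy, its good luck works against the update, and the exact McNemar gate keeps its level.

This explanation seems to cover any rule under which a correct answer helps a candidate. A team might keep the first checkpoint that reaches a target, or use a bandit to avoid scoring weak candidates in full. Both rules favor lucky incumbents. Yet with two checkpoints and one accuracy target, the error of the 5% McNemar gate can approach 9.75%. So what protection does the winner's curse itself supply, and which audits can rely on it?

There are two obstacles. First, conditioning on the winner no longer helps, because every nontrivial gate can have conditional error one. Second, a sum over the possible winners must avoid paying for their number, although nothing is known about their dependence.

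We overcome both with an inequality that treats all possible winners at once. It replaces the $K$ candidates by $K$ pairs of thresholds applied to a single uniform sample. Selection then retains just one useful freedom, which is to choose how often the update and the incumbent disagree. This amounts to choosing when to stop a sign test.

Our contributions are as follows.

- **The winner's curse as a stochastic order.** A candidate selected by one monotone criterion is optimistic in every monotone statistic of its quantiles, under arbitrary dependence between candidates (Theorem 3.1).
- **The exact worst case of every monotone gate.** A gate is valid after all monotone selection rules if and only if it is valid under peeking (Theorems 3.2 and 3.3).
- **Audits with no dependence on $K$.** We give gates for superiority, non-inferiority and the regression rate. We also determine the order of the adverse bias observed in [8, Remark A.3] (Corollaries 4.1–4.3).

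Section 2 sets up the problem, Section 3 states the main results, and Section 4 derives the audits. Section 5 discusses limitations. Proofs are in Appendix A.

### 1.1 Related Work

The closest result is [8, Theorem 3.3]. It treats top-accuracy selection and margin zero, and it holds conditionally on the winner. That paper also shows failure for a selection metric built from the children's scores. Our rules see only the parents' correctness.

Work on inference for winners corrects or bounds the winner's optimism. It uses conditioning [3, 5], adaptive multiplicity corrections [14, 20], or moment bounds [17]. We need a guarantee in the opposite direction. For independent candidates, Theorem 3.1 follows from Harris's inequality [10], and Shin, Ramdas and Rinaldo [15] use monotonicity to sign the bias of independent bandit arms. We know of no earlier version for dependent candidates.

Recent no-regression certificates use fresh traffic [6], or handle several candidates by error splitting or fixed-sequence testing [19]. The regression rate is the negative flip rate of [18]. The inflation caused by repeated testing [4] and the mixture martingales that prevent it [13] are classical. Our contribution is their equivalence with selection.

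The proof of our counting lemma adapts the triangular dimension argument used for skew set-pair inequalities, weak saturation and intersection patterns of convex sets [1, 2, 7, 9]. The technique belongs to that literature.

## 2 Problem Formulation and Monotone Selection

### 2.1 Selected incumbents and monotone gates

We keep the data model of [8]. Parents $P_1,\dots,P_K$ and their potential children $C_1,\dots,C_K$ are fixed before the panel is drawn. Each model has a score in $\{0,1\}$ on each of the iid items $Z_1,\dots,Z_n$. Scores on the same item may be arbitrarily dependent. The repair rate, regression rate and gain of candidate $j$ are

$$q_j^+=\Pr(P_j=0,C_j=1),\qquad q_j^-=\Pr(P_j=1,C_j=0),\qquad \Delta_j=q_j^+-q_j^-.$$

A **monotone selection rule** ranks the candidates by

$$s_j\big(P_j(Z_1),\dots,P_j(Z_n)\big),$$

where each criterion $s_j$ is coordinatewise nondecreasing. Ties go to the lower index. We fix $r\le K$ and draw $J$ uniformly from the top $r$ candidates. The main case is $r=1$, where $J$ is the winner. For $r>1$, an error probability for $J$ is the expected fraction of errors in the shortlist.

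Three examples are the following.

- *Top accuracy.* Here $s_j$ is the number of correct answers.
- *First to clear a bar.* Here $s_j$ is the indicator that this number is at least a preset bar $a_j$.
- *Optimistic search.* Candidate $j$ has an index $I_j(t)$ that is nondecreasing in its first $t$ scores. We repeatedly score the current leader on its next item, and stop when the leader has finished the panel. The winner maximizes $s_j=\min_{0\le t\le n}I_j(t)$, because every other candidate stalls once it ranks below that value.

Let $b$ and $c$ count the repairs and regressions of $C_J$ on the panel. A **monotone gate** is a set $R$ of pairs $(b,c)$ with $b+c\le n$ that is closed under raising $b$ and lowering $c$. The update is accepted when $(b,c)\in R$. An example is the McNemar gate $\{p(b,c)\le\alpha\}$, where

$$p(b,c)=\Pr\{\operatorname{Bin}(b+c,1/2)\ge b\}.$$

Fix a margin $\delta\in(-1,1)$, which is negative for a non-inferiority audit. The **worst-case size** of $R$ is

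$$\operatorname{Size}_{n,\delta}(R)=\sup\,\Pr\{(b,c)\in R,\ \Delta_J\le\delta\}.$$

The supremum is over $K$, $r$, the joint score law and the monotone selection rule. A criterion may ignore some rows, so all our upper bounds also cover audits that pool reused and fresh items.

### 2.2 Where the top-accuracy guarantee ends

**Proposition 2.1 (Two checkpoints suffice).** Take $K=2$, $r=1$, and select the first candidate to clear its bar.

(a) With a common bar and $\Delta_1=\Delta_2=0$, the acceptance probability of the level-$\alpha$ McNemar gate can be arbitrarily close to $2\alpha-\alpha^2$.

(b) For every $n$, $\delta$ and nonempty monotone gate, some problem with $\Delta_2=\delta$ has $\Pr(\text{accept}\mid J=2)=1$.

The proof is in Appendix A.5. Part (b) explains why the size is defined without conditioning on $J$.

## 3 Stochastic Ordering and the Exact Worst Case

### 3.1 The winner is lucky in every monotone sense

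The first theorem does not require binary scores. A real score is a nondecreasing function of its randomized quantile, which is uniform, so we work with quantiles. A *down-set* is a set that is closed under lowering coordinates. Throughout, $U$ is uniform on $[0,1]^n$.

**Theorem 3.1 (The winner's curse in stochastic order).** Let $(V_{ij})$ be an $n\times K$ array with independent rows and $\operatorname{Uniform}[0,1]$ entries. Dependence within a row is arbitrary. Rank the columns $V_j$ by nondecreasing Borel criteria $s_j(V_j)$, with ties going to the lower index. Draw $J$ uniformly from the top $r$. Then every Borel down-set $D\subseteq[0,1]^n$ satisfies

$$\Pr(V_J\in D)\le\Pr(U\in D).$$

Appendix A.1 gives the proof. The set $D$ need not be related to the criteria. For instance, the candidate with the best mean score also has a stochastically favorable median, minimum and every other order statistic, each measured on its own quantile scale. The statement fails conditionally on $J$: in Proposition 2.1(b), candidate 2 wins only when it gets every item wrong.

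The proof assigns a polynomial to each outcome on which a selected column lies in $D$. The selection rule makes these polynomials linearly independent, while $D$ limits their degrees.

### 3.2 From many candidates to one sample

For $q=(q^+,q^-)$ with nonnegative entries and $q^++q^-\le1$, and for $v\in[0,1]^n$, define

$$N_q(v)=\big(\#\{i:v_i\le q^+\},\ \#\{i:v_i>1-q^-\}\big).$$

Thus $N_q(U)$ has the law of $(b,c)$ for an unselected pair with rates $q$.

**Theorem 3.2 (One-sample reduction and attainment).**

(a) For every monotone selection rule and all monotone gates $R_1,\dots,R_K$,

$$\Pr\{(b,c)\in R_J\}\le\Pr\{N_{q_j}(U)\in R_j\text{ for some }j\}.$$

(b) Let $q^{(1)}\le\dots\le q^{(L)}$ coordinatewise, let $R^{(1)},\dots,R^{(L)}$ be monotone gates, and let $\varepsilon>0$. There is a finite family of candidates, each with a level $\ell(j)$ and rates $q^{(\ell(j))}$, for which a first-to-clear rule with $r=1$ gives

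$$\Pr\{(b,c)\in R^{(\ell(J))}\}\ge\Pr\{N_{q^{(\ell)}}(U)\in R^{(\ell)}\text{ for some }\ell\}-\varepsilon.$$

If all repair rates are zero, top-accuracy selection gives the same bound.

The proof is in Appendix A.2. All the events on the right of (a) concern the same $U$. Candidates with equal rates and gates therefore count only once, however differently they behave on individual items.

### 3.3 Selection costs exactly as much as peeking

The **peeking walk** is defined as follows. Draw $B_0\sim\operatorname{Bin}(n,|\delta|)$. Start at $(B_0,0)$ if $\delta\ge0$ and at $(0,B_0)$ if $\delta<0$. Then take $n-B_0$ independent steps, each equal to $(1,0)$ or $(0,1)$ with probability $1/2$. For $\delta=0$, this is the running tally of $n$ fair coin tosses.

**Theorem 3.3 (Exact worst-case size).** For every $n$, every $\delta\in(-1,1)$ and every monotone gate $R$,

$$\operatorname{Size}_{n,\delta}(R)=\Pr\{\text{the peeking walk visits }R\}.$$

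The supremum is approached by first-to-clear rules with $r=1$ and every $\Delta_j=\delta$.

Appendix A.3 gives the proof. A backward recursion computes the right side in $O(n^2)$ arithmetic operations, so any monotone gate can be calibrated exactly.

Consider the 5% McNemar gate at $n=8$ and $\delta=0$. The walk first enters it at $(5,0)$ with probability $1/32$, and at $(7,1)$ with probability $5/256$. Its worst-case size is therefore $13/256>1/20$.

As $n\to\infty$, this size tends to one. Indeed, by the law of the iterated logarithm the infinite walk almost surely reaches a point with $b-c\ge\sqrt{2(b+c)\log(1/\alpha)}>0$. At that point Hoeffding's inequality gives $p(b,c)\le\alpha$.

## 4 Certified Audits on the Reused Panel

The proofs for this section are in Appendix A.4.

### 4.1 Gates that survive every monotone rule

**Corollary 4.1 (Capped and betting gates).**

(a) Fix integers $t\ge1$ and $c_*\ge0$ with $m_*=2c_*+t\le n$. Let $S$ be a sum of $m_*$ independent fair signs. Then

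$$\operatorname{Size}_{n,0}\{b-c\ge t,\ c\le c_*\}=\Pr(S\ge t)+\Pr(S>t)\le 2\,p(c_*+t,c_*).$$

(b) For any $\delta$ and any probability measure $\pi$ on $[0,1]$, put

$$E_\delta(b,c)=\int\frac{(1+\lambda)^b(1-\lambda)^c}{(1+\lambda\delta)^n}\,\pi(d\lambda).$$

Then $\operatorname{Size}_{n,\delta}\{E_\delta\ge1/\alpha\}\le\alpha$.

At $\delta=0$, part (b) includes the statistic of the FreshSeq baseline in [8]. It may therefore be evaluated on the reused panel. Other values of $\delta$ give non-inferiority and minimum-gain audits. The completion certificates of [8] use only monotonicity of the gate, so they apply to both constructions.

A normal approximation suggests that reuse can remain worthwhile. Suppose that $m_*$ is set slightly above the expected discordance count $nd$. At level 5%, gate (a) needs an observed gain of about $1.96\sqrt{d/n}$. A fresh audit of equal cost has $n/2$ pairs and needs about $2.33\sqrt{d/n}$.

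### 4.2 Tests that need no correction

**Corollary 4.2 (Fixed rates).** For all $u,w\ge0$ with $u+w\le1$, every monotone rule and every monotone gate,

$$\Pr\{(b,c)\in R,\ q_J^+\le u,\ q_J^-\ge w\}\le\Pr\{N_{(u,w)}(U)\in R\}.$$

In particular:

(a) The exact binomial test of the regression rate is valid:
$$\Pr(c\le k,\ q_J^-\ge w)\le\Pr\{\operatorname{Bin}(n,w)\le k\}.$$

(b) Suppose all candidates with $\Delta_j\le0$ share one discordance rate $q_j^++q_j^-$, which may be unknown. Then every monotone gate with level $\alpha$ for $\Delta\le0$ on $n$ fresh pairs has false-upgrade probability at most $\alpha$ after selection.

Part (b) covers the McNemar gate. It also covers the enlarged unconditional cutoffs that [8] reserves for fresh data.

Part (a) has no conditional version, even under top accuracy. Take item types $0,\dots,n$. For $k\le n$, let $P_k$ fail only on type $k$. Let $P_{n+1}$ never fail, and let $C_{n+1}$ fail only on type $0$. Then $J=n+1$ forces types $1,\dots,n$ to fill the panel. Hence $c=0$, however large the regression rate is.

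### 4.3 How far selection drag can reverse

Chen and Li give an example in which reuse overstates the gain conditionally on a particular winner [8, Remark A.3]. The effect can persist after averaging over winners, but it is bounded uniformly in $K$. Write $\widehat\Delta=(b-c)/n$.

**Corollary 4.3 (Reverse drag).** Every monotone rule satisfies

$$\Pr(\widehat\Delta-\Delta_J>x)\le e^{-nx^2/2}\qquad(x>0).$$

Moreover, the supremum of the bias over all top-accuracy problems satisfies

$$\frac{1-o(1)}{2\sqrt{en}}\le\sup\,\mathbb E[\widehat\Delta-\Delta_J]\le\sqrt{\frac{\pi}{2n}}.$$

The tail bound is the one that Hoeffding's inequality gives for a single prespecified pair.

## 5 Discussion, Limitations, and Conclusion

Under top-accuracy selection at margin zero, the gate of [8] is valid and has the stronger, conditional guarantee. Under other monotone rules, or at a nonzero margin, it suffices to calibrate the gate against the peeking walk. No weaker calibration works for the whole class of rules.

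Our guarantees average over the selected candidate. The audit results need iid items, binary scores and preassigned children. Each criterion may use only its own parent's correctness vector, which excludes criteria that depend on item covariates or on rivals' scores. The extremal families are exponentially large and use candidate-specific bars. Theorem 3.3 therefore gives the price of a uniform guarantee and does not predict typical error rates. We have not determined the exact worst case for fixed $K$, or for general gates under top accuracy alone. We report no experiments.

Within these limits, the winner's curse removes all dependence on the number of candidates. The risk that remains is exactly that of optional stopping.

## References

1. N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory Ser. A* 40, 1985.
2. N. Alon and G. Kalai. A simple proof of the upper bound theorem. *European J. Combin.* 6, 1985.
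3. I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. *Quart. J. Econ.* 139, 2024.
4. P. Armitage, C. K. McPherson and B. C. Rowe. Repeated significance tests on accumulating data. *J. Roy. Statist. Soc. Ser. A* 132, 1969.
5. S. Bakshi, L. Gao, Z. Gao and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.
6. V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.
7. J. Balogh, B. Bollobás, R. Morris and O. Riordan. Linear algebra and bootstrap percolation. *J. Combin. Theory Ser. A* 119, 2012.
8. Q. Chen and B. Li. When the winner's curse protects: Exact update audits after LLM model selection. arXiv:2611.41071, 2026.
9. P. Frankl. An extremal problem for two families of sets. *European J. Combin.* 3, 1982.
10. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
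11. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
12. H. W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.
13. H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.
14. K. Shi and R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.
15. J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.
16. N. V. Smirnov. Approximate laws of distribution of random variables from empirical data. *Uspekhi Mat. Nauk* 10, 1944.
17. I. Viakhirev, K. Borodin and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.
18. S. Yan et al. Positive-congruent training: Towards regression-free model updates. *CVPR*, 2021.
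19. S. Zhang, T. Wu and F. Qian. Certifying model upgrades with slice-wise non-regression and incumbent fallback. arXiv:2609.13714, 2026.
20. T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.

## Appendix A. Complete Theoretical Arguments

| Result | Proof | Main ingredient |
|---|---|---|
| Theorem 3.1 | A.1 | Polynomial dimension count |
| Theorem 3.2 | A.2 | Quantile coupling; candidates built from reference panels |
| Theorem 3.3 | A.3 | A path through the null boundary |
| Corollaries 4.1–4.3 | A.4 | Reflection, martingale and empirical-process bounds |
| Proposition 2.1 | A.5 | Explicit examples |

Inequalities between vectors are coordinatewise, and $|x|$ denotes the sum of the coordinates of $x$.

### A.1 The stochastic order

Let $\Omega=\{0,\dots,M-1\}$. For each row $i$ and candidate $j$, let $\rho_{ij}$ be a permutation of $\Omega$. For $x\in\Omega^n$, write $\rho_j(x)=(\rho_{1j}(x_1),\dots,\rho_{nj}(x_n))$. Given nondecreasing functions $s_j:\Omega^n\to\mathbb R$, define the keys

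$$\kappa_j(x)=\big(s_j(\rho_j(x)),\,-j\big),$$

and compare them in the lexicographic order $\succeq$. Let $T(x)$ be the set of $r$ candidates with the largest keys.

**Lemma A.1 (Counting lemma).** For every down-set $D\subseteq\Omega^n$, the set

$$\mathcal B=\{(x,j):j\in T(x),\ \rho_j(x)\in D\}$$

has at most $r\cdot\#D$ elements.

*Proof.* For $(x,j)\in\mathcal B$, define

$$f_{x,j}(y)=\prod_{i=1}^n\ \prod_{a\in\Omega:\ \rho_{ij}(a)<\rho_{ij}(x_i)}(y_i-a).$$

For $y\in\Omega^n$ we have

$$f_{x,j}(y)\ne0\iff\rho_j(y)\ge\rho_j(x).\tag{1}$$

The degree of $f_{x,j}$ in $y_i$ is $\rho_{ij}(x_i)$. Since $D$ is a down-set, every monomial of $f_{x,j}$ has its exponent vector in $D$.

Put $w_j=(1,j,\dots,j^{r-1})\in\mathbb R^r$. Any $r$ of these Vandermonde vectors are linearly independent. The vector-valued polynomials $f_{x,j}w_j$ lie in a space of dimension $r\cdot\#D$, so it suffices to show that they are linearly independent.

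Suppose that $\sum_{(x',k)\in\mathcal B}\gamma_{x',k}f_{x',k}w_k=0$ with some nonzero coefficient. Among the pairs with nonzero coefficient, consider those whose key is smallest. From these choose $(x,j)$ with $|\rho_j(x)|$ smallest. Evaluate the sum at $y=x$.

If the term of $(x',k)$ is nonzero at $x$, then $\rho_k(x)\ge\rho_k(x')$ by (1). Monotonicity of $s_k$ and the choice of $(x,j)$ give

$$\kappa_k(x)\succeq\kappa_k(x')\succeq\kappa_j(x).\tag{2}$$

Since $j\in T(x)$, it follows that $k\in T(x)$. Hence at most $r$ distinct vectors $w_k$ appear.

If $k=j$, both relations in (2) are equalities. The choice of $(x,j)$ then gives $|\rho_j(x')|\ge|\rho_j(x)|$. Together with $\rho_j(x')\le\rho_j(x)$, this forces $x'=x$. The total coefficient of $w_j$ is therefore $\gamma_{x,j}f_{x,j}(x)\ne0$. This contradicts the independence of $\{w_k:k\in T(x)\}$. ∎

*Proof of Theorem 3.1.* **Step 1: grids.** Fix an integer $h\ge1$ and put $W_{ij}=\lfloor hV_{ij}\rfloor$. We first prove the inequality for $W$, with any nondecreasing criteria and any down-set in $\{0,\dots,h-1\}^n$.

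The law of each row of $W$ lies in the polytope of laws with uniform marginals. This polytope is rational, so its rational points are dense. The probability to be bounded is continuous in the row laws. We may therefore assume that all row probabilities have a common denominator $M$ that is divisible by $h$.

Row $i$ can then be represented as a function of a uniform $x_i\in\Omega$, independently over $i$. Each value of $W_{ij}$ is taken on exactly $M/h$ points. So there are permutations $\rho_{ij}$ with $W_{ij}=\lfloor h\rho_{ij}(x_i)/M\rfloor$. Pull back the criteria and the down-set through the nondecreasing map $a\mapsto\lfloor ha/M\rfloor$, which preserves uniformity. Apply Lemma A.1 and divide by $rM^n$.

**Step 2: limits.** Inside the open cube, the boundary of a down-set meets each line parallel to $(1,\dots,1)$ at most once. It therefore has measure zero. Each discontinuity of $s_j$ lies on the boundary of a down-set $\{s_j\le t\}$ with $t$ rational. Hence $s_j$ and $\mathbf 1_D$ are continuous almost everywhere. Each column $V_j$ is uniform on the cube, so almost surely, as $h\to\infty$,

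$$s_j(W_j/h)\to s_j(V_j),\qquad \mathbf 1_D(W_j/h)\to\mathbf 1_D(V_j).$$

If the values $s_j(V_j)$ are almost surely distinct, the grid shortlist eventually equals the true shortlist. Step 1 and dominated convergence then give the theorem.

In general, replace $s_j$ by $s_j-\eta j$. For all but countably many $\eta>0$, ties have probability zero, so the theorem holds for these criteria. Let $\eta\downarrow0$ through such values. On every outcome the perturbed ranking eventually equals the original ranking with its lowest-index tie rule. Dominated convergence completes the proof. ∎

**Remark A.2 (Every upward displacement occurs).** Let $\sigma:\Omega^n\to\Omega^n$ satisfy $\sigma(x)\ge x$. Create one candidate for each $x$. Its permutation in row $i$ swaps $x_i$ and $\sigma(x)_i$, and its criterion is $s_x(v)=(1+|x|)\mathbf 1\{v\ge\sigma(x)\}$. At the outcome $y$, candidate $y$ has a positive score, and every candidate $x$ with a positive score satisfies $x\le y$. Thus $y$ wins, with rank vector $\sigma(y)$. In this sense Lemma A.1 cannot be strengthened for $r=1$.

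### A.2 Reduction and attainment

*Proof of Theorem 3.2(a).* For each $j$, split $[0,1]$ into four consecutive intervals. Their lengths, in order, are the probabilities of

$$(P_j,C_j)=(0,1),\quad(0,0),\quad(1,1),\quad(1,0).$$

Using independent randomness, draw $V_{ij}$ uniformly from the interval of the outcome observed on item $i$. The entries are uniform and the rows are independent.

The score $P_j(Z_i)$ is a nondecreasing function of $V_{ij}$, so Theorem 3.1 applies to the selection rule. Also $(b,c)=N_{q_J}(V_J)$ almost surely. The set

$$D=\{v:N_{q_j}(v)\in R_j\text{ for some }j\}$$

is a down-set, because lowering $v$ can only raise the first count and lower the second. Acceptance implies $V_J\in D$. ∎

*Proof of Theorem 3.2(b).* Let the items be uniform on $[0,1]$. Partition this interval into finitely many cells of length at most $\min(\varepsilon,1)/n^2$, with every $q^{(\ell)+}$ and $1-q^{(\ell)-}$ among the endpoints. With probability at least $1-\varepsilon$, the panel occupies a set $S$ of $n$ distinct cells. We work on this event.

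Let $G_\ell$ be the set of cells below $q^{(\ell)+}$, and let $F_\ell$ be the set of cells above $1-q^{(\ell)-}$. These sets are disjoint, and both increase with $\ell$. Say that level $\ell$ *accepts* an $n$-set $A$ of cells if

$$\big(\#(A\cap G_\ell),\ \#(A\cap F_\ell)\big)\in R^{(\ell)}.$$

**The candidates.** Create a candidate $(\ell,A)$ for every level $\ell$ and every $n$-set $A$ that no level $k>\ell$ accepts. Put $H=A\setminus(F_\ell\cup G_\ell)$.

- The parent is correct exactly on $B=F_\ell\cup H$.
- The child is correct exactly on $G_\ell\cup H$, so the rates are $q^{(\ell)}$.
- The bar is $\#(A\cap B)=n-\#(A\cap G_\ell)$.

List the candidates in order of increasing level.

**Claim.** Some level-$\ell$ candidate clears its bar on $S$ if and only if no level $k>\ell$ accepts $S$.

If no later level accepts $S$, then $(\ell,S)$ is a candidate and clears its bar. Conversely, suppose that $(\ell,A)$ clears its bar, so $\#(S\cap B)\ge\#(A\cap B)$. For every $k>\ell$,

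$$\begin{aligned}
\#(S\cap G_k)&\le\#(S\setminus B)+\#(B\cap G_k)\le\#(A\cap G_\ell)+\#(H\cap G_k)=\#(A\cap G_k),\\
\#(S\cap F_k)&\ge\#(S\cap B)-\#(B\setminus F_k)\ge\#(A\cap F_\ell)+\#H-\#(H\setminus F_k)=\#(A\cap F_k).
\end{aligned}$$

If level $k$ accepted $S$, monotonicity of $R^{(k)}$ would make it accept $A$. This is excluded by the definition of the candidates, and the claim follows.

By the claim, some level-$L$ candidate always clears its bar. The winner's level is the largest level that accepts $S$, or level 1 if none does. This proves the bound.

If all repair rates are zero, then every $G_\ell$ is empty and every bar equals $n$. Since some candidate clears its bar, the candidates that do so are exactly those with top accuracy. The two rules therefore select the same winner. ∎

### A.3 The exact worst-case size

*Proof of Theorem 3.3.* Put $\delta_+=\max(\delta,0)$, $\delta_-=\max(-\delta,0)$ and $\tau=(1-|\delta|)/2$. Define

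$$q(t)=(\delta_++t,\ \delta_-+t),\qquad 0\le t\le\tau.$$

Every $q(t)$ has gain $\delta$.

At $t=0$, the pair $N_{q(t)}(U)$ counts a $\operatorname{Bin}(n,|\delta|)$ number of points, all on the side given by the sign of $\delta$. The other points are iid uniform on $(\delta_+,1-\delta_-)$. As $t$ grows, they are counted one at a time, in order of their distance to the nearer endpoint. By symmetry, their sides are fair coins independent of these distances. So the successive values of $N_{q(t)}(U)$ form the peeking walk.

**Upper bound.** For a candidate with $\Delta_j\le\delta$, set $t=\max(0,q_j^+-\delta_+)$. We claim that

$$q_j^+\le\delta_++t,\qquad q_j^-\ge\delta_-+t,\qquad t\le\tau.$$

The first inequality is immediate. If $t=0$, then $q_j^-\ge\max(0,q_j^+-\delta)\ge\delta_-$. If $t>0$, then $\delta_-+t=q_j^+-\delta\le q_j^-$, and so $|\delta|+2t\le q_j^++q_j^-\le1$. This proves the claim.

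Thus $N_{q(t)}(U)$ has at least as many repairs as $N_{q_j}(U)$ and at most as many regressions. If $N_{q_j}(U)\in R$, the walk therefore visits $R$. Apply Theorem 3.2(a) with $R_j=R$ when $\Delta_j\le\delta$ and $R_j=\varnothing$ otherwise.

**Lower bound.** Apply Theorem 3.2(b) with the common gate $R$ and the rates $q(t)$, where $t$ runs over a finite grid in $[0,\tau]$. Almost surely, each state of the walk occupies a $t$-interval of positive length. As the mesh tends to zero, the probability of seeing $R$ on the grid tends to the probability of visiting $R$. Finally, let $\varepsilon\to0$. ∎

### A.4 The audit corollaries

*Proof of Corollary 4.1.* (a) The coordinate $c$ never decreases along the walk. So the walk visits the gate exactly when its first visit to $b-c=t$ has $c\le c_*$. Equivalently, that visit occurs within $m_*$ steps. By the reflection principle, this has probability $\Pr(S\ge t)+\Pr(S>t)$. Also $\Pr(S\ge t)=p(c_*+t,c_*)$. Apply Theorem 3.3.

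(b) The gate is monotone. Each step multiplies the integrand by $1+\lambda$ or $1-\lambda$ with equal probability. Hence $E_\delta$ is a nonnegative martingale along the walk, held constant after the last step. Its initial mean is one, since

$$\mathbb E\big[(1+\lambda\operatorname{sgn}\delta)^{B_0}\big]=(1+\lambda\delta)^n.$$

The maximal inequality for nonnegative martingales bounds the visiting probability by $\alpha$. Apply Theorem 3.3. ∎

*Proof of Corollary 4.2.* Use Theorem 3.2(a) with $R_j=R$ when $q_j^+\le u$ and $q_j^-\ge w$, and with $R_j=\varnothing$ otherwise. For each such $j$, the event $N_{q_j}(U)\in R$ implies $N_{(u,w)}(U)\in R$. For (a), take $u=1-w$ and $R=\{c\le k\}$. For (b), take $u=w=d/2$, where $d$ is the common discordance rate. ∎

*Proof of Corollary 4.3.* Let $\mathbb F_n$ be the empirical distribution function of $U_1,\dots,U_n$, and let $D_n^+=\sup_{u\in[0,1]}\{\mathbb F_n(u)-u\}$. We use two known facts, valid for all $y>0$:

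- $\Pr(D_n^+>y)\le e^{-2ny^2}$. This is due to Massart [11], and to Reeve [12, Corollary 2] for the full range of $y$.
- $\Pr(\sqrt n\,D_n^+>y)\to e^{-2y^2}$ as $n\to\infty$ [16].

If $(b',c')=N_q(U)$, then

$$\frac{b'-c'}n-(q^+-q^-)=\{\mathbb F_n(q^+)-q^+\}+\{\mathbb F_n(1-q^-)-(1-q^-)\}\le2D_n^+.\tag{3}$$

Theorem 3.2(a) with $R_j=\{b-c>n(\Delta_j+x)\}$ now gives the tail bound. Integrating it over $x>0$ gives the upper bound on the bias.

For the lower bound, put $x=1/(2\sqrt n)$. In Theorem 3.2(b), take the rates $(0,w)$ and the gates $\{c<n(w-x)\}$, with $w$ on a grid in $[0,1]$ that starts at zero. Use top-accuracy selection.

Suppose first that the panel occupies distinct cells. If some level accepts, then $\widehat\Delta-\Delta_J>x$. Otherwise the winner has $w=0$, and $\widehat\Delta-\Delta_J=0$. The remaining event has probability at most $\varepsilon$, and on it the error is at least $-1$.

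By the identity in (3), the probability that some level accepts tends to $\Pr(D_n^+>x)$ as the grid is refined and $\varepsilon\to0$. The supremum of the bias is therefore at least

$$x\Pr(D_n^+>x)=\frac{1-o(1)}{2\sqrt{en}}.\qquad∎$$

### A.5 The two-checkpoint examples

*Proof of Proposition 2.1.* (a) Let $Z$ be uniform on $[0,1]$ and fix $0<\eta_1<\eta_2=q<1/2$. Put $P_1=\mathbf 1\{Z>1-q\}$ and $P_2=\mathbf 1\{Z>q\}$. Let $C_j$ differ from $P_j$ exactly on $[0,\eta_j]\cup(1-\eta_j,1]$. Both gains are zero.

Use the common bar $nq-z\sqrt{nq(1-q)}$, where $z=\Phi^{-1}(1-\alpha)$. Candidate 2 clears it with probability tending to one.

Consider the negative of the standardized score of $P_1$, together with the statistics $(b_j-c_j)/\sqrt{b_j+c_j}$ of the two pairs. By the central limit theorem they converge jointly to standard normal variables $Y,Y_1,Y_2$, with

$$\operatorname{corr}(Y,Y_j)=\sqrt{\frac{\eta_j}{2q(1-q)}}.$$

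The exact McNemar critical value for these statistics converges to $z$. Hence the acceptance probability tends to

$$\Pr(Y\le z,\ Y_1>z)+\Pr(Y>z,\ Y_2>z).$$

As $\eta_1\to0$ and $q\to1/2$, the two correlations tend to $0$ and $1$. The sum then tends to $(1-\alpha)\alpha+\alpha$.

(b) Let $P_1=P_2$ have accuracy $(1-\delta)/2$, and let $C_2=1-P_2$. Then $\Delta_2=\delta$. Use the bars $a_1=1$ and $a_2=0$. Candidate 2 is selected exactly when the parent fails on every item. In that case $(b,c)=(n,0)$, which lies in every nonempty monotone gate. ∎
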